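# The Prompt Complexity of Empirical Likelihood with Generative AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet process prior centered at a generative model brings synthetic data into moment condition models, but every synthetic observation costs a prompt. We ask how many prompts any algorithm needs to return one draw from the resulting exponentially tilted empirical likelihood projection posterior. We consider correctly specified, regularly identified models of fixed dimension with bounded, Lipschitz, locally analytic moment functions. The generative model is unrestricted, and only prompts are counted.

With $n$ observations and prior mass $1\le\alpha\le cn$ for a small constant $c$, the optimal worst-case expected number of prompts is of order $\alpha/\sqrt n+\alpha^2/n$. This order suffices for total variation error exponentially small in $n$. It is already necessary for error a small multiple of $\min(\alpha/\sqrt n,1)$. For tolerances that are $o(\min(\alpha/\sqrt n,1))$ and decay subexponentially in $n$, we also find the leading constant in two regimes. It is a Gaussian mean width when $\alpha\ll\sqrt n$. When $\sqrt n\ll\alpha\ll n$, it follows an explicit curve from a variance to an empirical likelihood functional of the generative model.

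*Keywords:* Bayesian nonparametrics, Bernoulli factory, Exponentially tilted empirical likelihood, Lower bounds, Moment restrictions.

## 1 Introduction

Many statistical and econometric models define their parameter $\theta_0\in\Theta\subset\mathbb R^d$ through
$$\mathbb E_{F_0}[g(x,\theta_0)]=0,$$
where $g$ is a known function with $q\ge d$ components and $F_0$ is the law of the data. Li, Kankanala and Ročková [18] combine such restrictions with information from a generative model. They give the sampling distribution a Dirichlet process (DP) prior with mass $\alpha$, whose base measure $H$ is the law of the model's output. Each posterior draw of the distribution is then mapped to a parameter by exponentially tilted empirical likelihood (ETEL) [24]. They prove consistency and Bernstein–von Mises theorems for the induced posterior. A related construction for loss-based parameters appears in [23].

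In this setting $H$ is available only by sampling. We call one independent draw from $H$ a *prompt*. The sampler of [18], following [10], uses $m$ fresh prompts for each posterior draw, with $m=3000$ in their study of stock returns. It is approximate for finite $m$, and the advice is to take $m$ large. We determine how far its cost and accuracy can be improved by any algorithm.

A natural guess is that a prior worth $\alpha$ observations requires about $\alpha$ prompts. Stick-breaking, for instance, needs about $\alpha\log(1/\epsilon)$ atoms to account for all but mass $\epsilon$ [21]. However, the random weights on the real data already give the posterior a spread of order $n^{-1/2}$, while the prior moves it by order $\alpha/n$. The cost is governed by the ratio
$$\rho=\alpha/\sqrt n .$$

We prove three results for regularly identified, possibly over-identified models with bounded, Lipschitz, locally analytic moments.

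1. For $1\le\alpha\le cn$, an expected $O(\rho+\rho^2)$ prompts give total variation error $e^{-cn}$ for every $H$. No sampler with error at most $c\min(\rho,1)$ has worst-case cost of smaller order.
2. For $1\le\alpha=o(\sqrt n)$ and tolerance $o(\rho)$, the optimal cost is $(w+o(1))\rho$. Here $w$ is the Gaussian mean width of the range of the standardized influence function.
3. For $\sqrt n\ll\alpha\ll n$ and vanishing tolerance $e^{-(\beta+o(1))\rho^2}$, the optimal cost is $(\kappa_\beta(H)+o(1))\rho^2$ simultaneously at every $H$, for an explicit $\kappa_\beta$.

The last two results assume that the tolerance is $e^{-o(n)}$. The first has a notable consequence in the vanishing-prior regime $\alpha=o(\sqrt n)$ of [18]. A sampler can be exponentially accurate there even though, with probability tending to one, it never consults the generative model.

The closest work on DP simulation concerns linear functionals, for which there are geometrically convergent Markov chains [13] and perfect samplers [8, 12]. Franzolini and Gaffi [11] bound the number of atoms that slice samplers instantiate. Our functional is nonlinear and need not depend on the distribution through finitely many means. We know of no earlier result that gives an exponentially accurate draw of such a functional from $o(\alpha)$ base-measure samples, or a matching lower bound.

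Our constructions use ideas from Bernoulli factories [15, 22, 16] and Poisson rejection sampling [3]. Information inequalities were used to bound the cost of factories in [20]. Chen, Chewi, Daskalakis and Rakhlin [6] combine Poisson rejection with the proximal sampler [17] to sample log-concave densities from stochastic gradients; see also [25] on exact Gaussian tilting. Our transport step uses the same two ingredients. The bounds in [6] grow with powers of $\log(1/\delta)$ at tolerance $\delta$, and these would be powers of $n$ here. We avoid them by following a path of distributions, so that no mixing is required.

Section 2 defines the sampling problem. Section 3 states the results, Section 4 outlines the sampler, and Section 5 discusses limitations. All proofs are in the supplement.

## 2 The ETEL Projection Posterior and Its Samplers

Let $F$ be a probability measure on a standard Borel space $\mathcal X$. Let $F_\theta$ minimize $D_{\rm KL}(\cdot\,\|F)$ subject to $\int g(x,\theta)\,dF_\theta=0$, and set
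$$\ell(\theta;F)=D_{\rm KL}(F\|F_\theta),\qquad \theta^*(F)\in\arg\min_{\theta\in\Theta}\ell(\theta;F).$$
We put $\ell=\infty$ when $F_\theta$ does not exist. If the minimizer is missing or not unique, any measurable convention may be used.

Let $x_1,\dots,x_n$ be i.i.d. from $F_0$, with empirical law $\mathbb P_n$. The *projection posterior* $\Pi_H$ is the conditional law of $\theta^*(F)$ when $F$ is a DP with parameter measure $n\mathbb P_n+\alpha H$.

A *sampler* is a randomized procedure that requests i.i.d. draws from $H$, stops after a random number $N$ of them, and returns a parameter value. Its design may depend on the data, on $\alpha$ and on $(g,F_0)$, but not on $H$. Write $Q_H$ for the law of its output. The sampler is *$\delta$-accurate* if
$$\sup_H\ d_{\rm TV}(Q_H,\Pi_H)\le\delta,$$
where $H$ ranges over all probability measures on $\mathcal X$. Its cost at $H$ is $\mathbb E_HN$. Accuracy and cost are both conditional on the data.

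## 3 Prompt Complexity

**Assumption 1 (Identification).** The set $\Theta$ is compact, and $\mathbb E_{F_0}g(x,\theta)$ has a unique zero $\theta_0$, which is interior. The matrix $\Omega_0=\mathrm{Var}_{F_0}\,g(x,\theta_0)$ is positive definite, and $G_0=\mathbb E_{F_0}\nabla_\theta g(x,\theta_0)$ has rank $d$.

**Assumption 2 (Bounded analytic moments).** The functions $g(x,\cdot)$ are uniformly bounded and uniformly Lipschitz on $\Theta$. They have uniformly bounded holomorphic extensions to a fixed complex neighborhood of $\theta_0$.

Assumption 2 holds for linear instrumental variables and for logistic scores when the observables are bounded.

**Theorem 3.1 (Optimal order).** *Under Assumptions 1–2 there are $c,C>0$, depending only on $(g,F_0)$, such that the following holds for almost every data sequence, all large $n$ and all $1\le\alpha\le cn$.*

*(i) Every $\delta$-accurate sampler with $\delta\le c\min(\rho,1)$ satisfies $\sup_H\mathbb E_HN\ge c(\rho+\rho^2)$.*

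*(ii) There is an $e^{-cn}$-accurate sampler with $\sup_H\mathbb E_HN\le C(\rho+\rho^2)$.*

Across this range of tolerances, greater accuracy therefore costs only a constant factor. The theorem covers the persistent prior $\alpha=\gamma n$ for small $\gamma$. It does not require $H$, or its mixture with $F_0$, to satisfy the moment restrictions.

The leading constants involve the standardized influence function
$$\psi(x)=-J_0^{-1/2}G_0^\top\Omega_0^{-1}g(x,\theta_0),\qquad J_0=G_0^\top\Omega_0^{-1}G_0 .$$
Throughout, $\xi\sim\mathcal N(0,I_d)$.

### 3.1 Vanishing AI Prior

Define the Gaussian mean width $w=\mathbb E\sup_{x\in\mathcal X}\xi^\top\psi(x)$.

**Theorem 3.2 (Sharp cost under a vanishing prior).** *Suppose Assumptions 1–2 hold, $1\le\alpha=o(\sqrt n)$, $\delta_n=o(\rho)$ and $\log(1/\delta_n)=o(n)$. For almost every data sequence:*

*(i) Every sequence of $\delta_n$-accurate samplers satisfies $\liminf_n\inf_H\mathbb E_HN/\rho\ge w$.*

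*(ii) For every $s>0$ and all large $n$, some $\delta_n$-accurate sampler has $\sup_H\mathbb E_HN\le(w+s)\rho$.*

The constant does not depend on $H$, because the sampler must decide whether to prompt before it knows anything about $H$.

### 3.2 Strong AI Prior

Let $\kappa_0(H)$ be the largest eigenvalue of $\mathrm{Var}_H\psi$. For $0<\beta\le\infty$, let
$$\kappa_\beta(H)=\sup_{H'\ne H}\frac{\min\{\tfrac12|\mathbb E_{H'}\psi-\mathbb E_H\psi|^2,\ \beta\}}{D_{\rm KL}(H\|H')}.\tag{1}$$
Minimizing the denominator at a fixed value of $\mathbb E_{H'}\psi$ gives the population empirical likelihood criterion for that mean.

**Theorem 3.3 (Sharp trade-off between cost and accuracy).** *Suppose Assumptions 1–2 hold, $\alpha/\sqrt n\to\infty$ and $\alpha/n\to0$. Let $\delta_n\to0$, with $\log(1/\delta_n)=o(n)$ and $\rho^{-2}\log(1/\delta_n)\to\beta\in[0,\infty]$. For almost every data sequence:*

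*(i) Every sequence of $\delta_n$-accurate samplers satisfies $\liminf_n\mathbb E_HN/\rho^2\ge\kappa_\beta(H)$ for every $H$.*

*(ii) For every $s>0$ and all large $n$, some $\delta_n$-accurate sampler has $\mathbb E_HN\le(\kappa_\beta(H)+s)\rho^2$ for every $H$.*

### 3.3 Example: A Bounded Mean

Let $\mathcal X=\Theta=[0,1]$ and $g(x,\theta)=x-\theta$, and let $F_0$ have variance $\sigma_0^2>0$. Then $w=1/(\sigma_0\sqrt{2\pi})$. Pinsker's inequality gives $\kappa_\beta(H)\le1/(4\sigma_0^2)$, with equality for a fair coin. For a generator that always returns zero,
$$\kappa_0=0,\qquad \kappa_\infty=\sigma_0^{-2}\sup_{0<t<1}\frac{t^2}{-2\log(1-t)}\approx0.204\,\sigma_0^{-2}.$$
At high accuracy this generator is nearly as expensive as the worst one. The sampler has to rule out that it has merely seen an unusual run of zeros.

**Remark 3.4 (Comparison with truncation).** In this example $\theta^*(F)$ is the mean of $F$. A DP mean with total mass $A$ has second moment $(Am_1^2+m_2)/(A+1)$, where $m_1,m_2$ are the moments of the normalized base measure. The sampler of [18] replaces $H$ by the empirical law of $m$ prompts. Comparing second moments therefore gives
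$$d_{\rm TV}(Q_H,\Pi_H)\ge\frac{\alpha^2\,\mathrm{Var}_H(x)}{m(n+\alpha)(n+\alpha+1)}.$$
That sampler needs exponentially many prompts to reach the accuracy of Theorem 3.1(ii).

## 4 The Sampler

Before normalization, a posterior draw of the distribution is
$$\mu=\sum_{i=1}^nE_i\delta_{x_i}+TP,\tag{2}$$
where $E_i\sim\mathrm{Exp}(1)$, $T\sim\mathrm{Gamma}(\alpha,1)$ and $P\sim\mathrm{DP}(\alpha H)$ are independent [9]. We never construct $P$. The Pólya urn [4] supplies values that are i.i.d. from $P$ given $P$, at a cost of at most one prompt each.

From the weights $E_i$ we extract a nearly Gaussian vector $Z\in\mathbb R^d$. In suitable coordinates, adding $TP$ moves $Z$ by an analytic function of $P$. We divide this move into $k$ small steps $\Psi_0=\mathrm{id},\Psi_1,\dots,\Psi_k$.

**Algorithm 1: Posterior sampling by transport**

1. Draw $T$ and the weights $E_i$. Compute the coordinate map $\Phi_0$ and the law of $Z$, and draw $t_0$ from that law.
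2. For $i=1,\dots,k$:
   - Draw $y_i\sim\mathcal N(\Psi_i\circ\Psi_{i-1}^{-1}(t_{i-1}),h^2I)$.
   - Draw $t_i$ from the law of $\Psi_i(Z)$ given $\Psi_i(Z)+h\xi=y_i$, restricted to a fixed ball.
3. Return $\Phi_0(t_k)$.

Both draws in step 2 depend on the unknown $P$. Each is a small perturbation of a known law and can be made exactly from a few urn values. Lemma C.4 specifies $h$ and $k$. To attain the sharp constants, we first produce the linear part of the move with a separate Gaussian sampler and transport only the remainder.

## 5 Discussion

Under our assumptions, a prior of mass $1\le\alpha=o(n)$ can be incorporated with exponentially small error from $o(\alpha)$ prompts. The lower bounds show that adaptive stopping or a different weighting scheme cannot improve the order.

The upper bounds count prompts only. They allow exact sampling from known densities, and they use $\psi$ and tuning constants determined by $(g,F_0)$. They identify the optimal cost for the observed sample and are not offered as practical implementations. We do not treat unbounded moments, growing dimension, $\alpha>cn$, or the sharing of prompts among dependent draws. The leading constants for $\alpha\asymp\sqrt n$ and $\alpha\asymp n$ are also not determined here.

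---

# SUPPLEMENTARY MATERIALS

## A Local Analysis of the ETEL Functional

### A.1 Notation

A linear change of parameter lets us assume $J_0=I$. We write $\mu f=\int f\,d\mu$ and $\theta^*(\mu)=\theta^*(\mu/\mu(\mathcal X))$. Transposes of complex vectors are not conjugated.

Constants $c,C$ depend only on $(g,F_0)$ unless subscripted, and may change between lines. The letter $\sigma$ denotes a small fixed number, $O(\sigma)$ means at most $C\sigma$ in norm, and $n$ is large given $\sigma$. A probability or total variation error is *negligible* if it is at most $C_\sigma e^{-c_\sigma n}$.

Fix a small closed polydisc around $(0,\theta_0)\in\mathbb C^q\times\mathbb C^d$. Let $\mathbb B$ be the space of pairs $A=(A^1,A^2)$, where $A^1$ is continuous on the polydisc and holomorphic inside it, and $A^2:\Theta\to\mathbb C^q$ is continuous. With the supremum norm, $\mathbb B$ is a separable Banach space. Define
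$$a(x)=\big((\lambda,\theta)\mapsto e^{\lambda^\top g(x,\theta)},\ g(x,\cdot)\big)\in\mathbb B,\qquad A_0=F_0a .$$
The functions $a(x)$ are uniformly bounded and uniformly Lipschitz.

By the strong law, almost every data sequence satisfies $\mathbb P_na\to A_0$, $\mathbb P_n\psi\to0$ and $\mathbb P_n\psi\psi^\top\to I$. We fix such a sequence. We also use the bound $\Pr(T>y)\le2^\alpha e^{-y/2}$.

### A.2 Auxiliary Lemmas

**Lemma A.1 (Analytic representation).** *There is a bounded holomorphic map $\vartheta$ from a ball around $A_0$ to $\mathbb C^d$ such that $\theta^*(\mu)=\vartheta(\mu a)$ for every positive measure $\mu$ with $\mu a$ in the ball. Its derivative $L=D\vartheta(A_0)$ satisfies $La(x)=\psi(x)$.*

*Proof.* Near $(0,\theta_0,A_0)$ define
$$K(\lambda,\theta;A)=\log\frac{A^1(\lambda,\theta)}{A^1(0,\theta)},\qquad S=\nabla_\lambda K(0,\theta;A),\qquad \Omega=\nabla^2_\lambda K(0,\theta;A).$$
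At $(\theta_0,A_0)$ we have $S=0$ and $\Omega=\Omega_0$. The holomorphic implicit function theorem solves $\nabla_\lambda K=0$ by $\lambda(\theta;A)=-\Omega^{-1}S+O(|S|^2)$. At this solution,
$$\mathcal L(\theta;A):=K-\lambda^\top S=\tfrac12S^\top\Omega^{-1}S+O(|S|^3).$$

For $A=A_0+ta(x)$, the linear part of $S$ is $G_0(\theta-\theta_0)+tg(x,\theta_0)$. Hence at $(\theta_0,A_0)$ we have $\nabla_\theta\mathcal L=0$, $\nabla^2_\theta\mathcal L=I$ and $\partial_t\nabla_\theta\mathcal L=-\psi(x)$. A second application of the theorem gives a solution $\vartheta(A)$ of $\nabla_\theta\mathcal L=0$ with the stated derivative.

Now let $A=\mu a$ be close to $A_0$, and let $F$ be the normalization of $\mu$. By conjugation symmetry and uniqueness, $\vartheta(A)$ is real, and so is $\lambda(\theta;A)$ for real $\theta$. The exponential tilt of $F$ by $\lambda$ satisfies the moment restriction, so it is $F_\theta$. Thus $\ell=\mathcal L$ on a fixed small ball around $\theta_0$. There it is strictly convex and is minimized at $\vartheta(A)$.

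Outside that ball, $|Fg(\cdot,\theta)|\ge c$ by Assumption 1, so Pinsker's inequality gives $\ell\ge c$. Since $\mathcal L(\vartheta(A);A)\to0$ as $A\to A_0$, the local minimizer is the unique global one. ∎

On a smaller ball, Cauchy's estimates give
$$\|D\vartheta(A)-L\|\le C\|A-A_0\|.\tag{3}$$
Suppose $\|\mu a/n-A_0\|\le\sigma$, $0\le S\le\sigma n$, and $P$ is a probability measure. Integrating (3) along a segment gives
$$\theta^*(\mu+SP)-\theta^*(\mu)=\frac Sn\{P\psi+O(\sigma)\}.\tag{4}$$

**Lemma A.2 (Posterior tails).** *Let $\mu$ be a gamma process with shape $n\mathbb P_n+\nu$, where $\nu(\mathcal X)\le cn$. Put $\bar A=\mathbb P_na+\nu a/n$ and $X=\sqrt n\{\theta^*(\mu)-\vartheta(\bar A)\}$. For $0<t\le1$,*
$$\Pr(\|\mu a/n-\bar A\|>t)\le Ct^{-C}e^{-cnt^2}.\tag{5}$$
*For a unit vector $e$, $0<s<1$ and $1\le y\le\sqrt n$,*
$$\Pr\{e^\top X>(1+s)y\}\le\exp\Big(-\frac{y^2}{2V+Cy/\sqrt n}\Big)+C_sn^C\exp(-csy\sqrt n).\tag{6}$$
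*Here $V\le C$, and $V\to1$ uniformly when $\nu(\mathcal X)=o(n)$. If $\nu=0$, then $X\Rightarrow\xi$.*

*Proof.* For real $f$ with $\|f\|_\infty<1$,
$$\log\mathbb E\exp(\mu f-\mathbb E\mu f)=(n\mathbb P_n+\nu)\{-\log(1-f)-f\}\le\frac{(n\mathbb P_n+\nu)f^2}{2(1-\|f\|_\infty)}.$$
This yields Bernstein's inequality [5, Section 2.4]. Apply it to the real and imaginary parts of $a$ on a $ct$-net of the finite-dimensional index set. The Lipschitz bound, together with the same inequality for $\mu(\mathcal X)$, gives (5).

Next, $X=\sqrt n\,D\vartheta(\bar A)(\mu a/n-\bar A)+O(\sqrt n\|\mu a/n-\bar A\|^2)$. In direction $e$, the linear term has variance $V=(\mathbb P_n+\nu/n)(e^\top D\vartheta(\bar A)a)^2$, which has the stated properties by (3). Bernstein's inequality for this term, and (5) with $t=c(sy/\sqrt n)^{1/2}$ for the remainder, give (6). The last claim follows from Lindeberg's theorem, since the remainder is $O_p(n^{-1/2}\log n)$. ∎

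## B Proofs of the Lower Bounds

Wald's identity and data processing give, for every sampler,
$$\mathbb E_HN\cdot D_{\rm KL}(H\|H')\ge D_{\rm KL}(Q_H\|Q_{H'});\tag{7}$$
see [14, Lemma 1]. Also, the law of the output on $\{N=0\}$ is a sub-probability measure that does not depend on $H$.

### B.1 Proof of Theorem 3.1(i)

The first coordinate $\psi_1$ has mean zero and variance one under $F_0$. Hence there are $c_1>0$ and probability measures $H_\pm$ carried by $\{\pm\psi_1>c_1\}$. Put $u=1/(4\max(\rho,1))$ and
$$H=\tfrac12H_++\tfrac12H_-,\qquad H'=(\tfrac12+u)H_++(\tfrac12-u)H_- .$$
Then $D_{\rm KL}(H\|H')\le Cu^2$.

Let $\mu_0$ be a gamma process with shape $n\mathbb P_n+\frac\alpha2H_++\alpha(\frac12-u)H_-$. Independently, take $S\sim\mathrm{Gamma}(u\alpha,1)$ and $P_\pm\sim\mathrm{DP}(u\alpha H_\pm)$. The measures $\mu_0+SP_-$ and $\mu_0+SP_+$ generate $\Pi_H$ and $\Pi_{H'}$ respectively. Let $X_0,X_-,X_+$ be the first coordinates of $\sqrt n\{\theta^*-\vartheta(\mathbb E\mu_0a/n)\}$ at these three measures.

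Fix $\sigma$ so that the $O(\sigma)$ term in (4) is at most $c_1/2$, and let $\alpha\le c\sigma n$. Outside a negligible event,
$$X_-\le X_0\quad\text{and}\quad X_+\ge X_0+c_1S/(2\sqrt n).$$
By (6), $\Pr(|X_0|\le C)\ge1/2$. Since $u\alpha\le\sqrt n/4$, size-biasing and Markov's inequality give
$$\mathbb E[S;S\le3\sqrt n]=u\alpha\Pr\{\mathrm{Gamma}(u\alpha+1,1)\le3\sqrt n\}\ge u\alpha/2 .$$
As $S$ and $X_0$ are independent and $\rho\ge n^{-1/2}$,
$$\mathbb E\tanh X_+-\mathbb E\tanh X_-\ge cu\rho-Ce^{-cn}\ge c\min(\rho,1).$$

If the constant in the bound on $\delta$ is small enough, it follows that $d_{\rm TV}(Q_H,Q_{H'})\ge c\min(\rho,1)$. For $\rho\le1$, we conclude from $\mathbb E_HN\ge\Pr(N\ge1)\ge d_{\rm TV}(Q_H,Q_{H'})$. For $\rho>1$, (7) and Pinsker's inequality give $\mathbb E_HN\ge c\rho^2$. ∎

### B.2 Proof of Theorem 3.2(i)

Fix points $x_1^*,\dots,x_K^*\in\mathcal X$, and let $H_j$ be the point mass at $x_j^*$. Fix nonnegative functions $f_1,\dots,f_K$ on $\mathbb R^d$ that sum to one and have bounded first and second derivatives. Let $\mu_0=\sum_iE_i\delta_{x_i}$. Let $X_0$ and $X_j$ be the values of $\sqrt n\{\theta^*-\vartheta(\mathbb P_na)\}$ at $\mu_0$ and $\mu_0+TH_j$.

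We have $\mathbb ET/\sqrt n=\rho$ and $\mathbb ET^2/n=o(\rho)$. Moreover, $T$ is independent of $X_0$, and $X_0\Rightarrow\xi$. Taylor's formula and (4), with $\sigma$ arbitrarily small, give
$$\mathbb Ef_j(X_j)=\mathbb Ef_j(X_0)+\rho\,\mathbb E\nabla f_j(\xi)^\top\psi(x_j^*)+o(\rho).$$

The output law on $\{N=0\}$ is dominated by every $Q_{H_j}$. Summing over $j$ and using Gaussian integration by parts,
$$\Pr(N=0)\le\sum_j\mathbb Ef_j(X_j)+K\delta_n=1+\rho\sum_j\mathbb E[f_j(\xi)\,\xi^\top\psi(x_j^*)]+o(\rho).$$
Take $f_j(t)\propto\exp\{-Mt^\top\psi(x_j^*)\}$ and let $M\to\infty$ after $n\to\infty$. This gives
$$\liminf_n\Pr(N\ge1)/\rho\ge\mathbb E\max_j\{-\xi^\top\psi(x_j^*)\}.$$
The right side tends to $w$ as the points $\psi(x_j^*)$ become dense in $\psi(\mathcal X)$. ∎

### B.3 Proof of Theorem 3.3(i)

Fix $H$. Consider alternatives $H'$, possibly depending on $n$, and put $\Delta=H'\psi-H\psi$. Suppose that $y:=\rho|\Delta|\to\infty$ and $\|H'-H\|_1=O(|\Delta|)$. Note that $y=o(\sqrt n)$.

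Write $\theta_H=\vartheta(\mathbb P_na+\alpha Ha/n)$. By (3), $\sqrt n(\theta_{H'}-\theta_H)=\rho\Delta+o(y)$. For small $s>0$, define
$$\mathcal A=\{\theta:\sqrt n\,\Delta^\top(\theta-\theta_H)/|\Delta|\le2sy\}.$$
By (6), $\Pi_H(\mathcal A)\to1$ and $\Pi_{H'}(\mathcal A)\le\exp\{-(1-o(1))(1-4s)^2y^2/2\}$. The second term of (6) is absorbed because $y\sqrt n\gg y^2+\log n$. Hence (7) gives
$$\begin{aligned}\mathbb E_HN\cdot D_{\rm KL}(H\|H')&\ge Q_H(\mathcal A)\log\frac1{Q_{H'}(\mathcal A)}-\log2\\&\ge(1-o(1))\min\{(1-4s)^2y^2/2,\ \log(1/\delta_n)\}.\end{aligned}$$

If $\beta>0$, take any fixed $H'$ with $\Delta\neq0$ and finite divergence. Divide by $\rho^2$, let $s\downarrow0$, and take the supremum over $H'$.

If $\beta=0$, we may assume $\kappa_0=\kappa_0(H)>0$. Let $e$ be a leading unit eigenvector of $\mathrm{Var}_H\psi$. Choose $b_n\to\infty$ with $b_n^2=o(\log(1/\delta_n))$, so that $b_n=o(\rho)$, and put
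$$dH'=\{1+(b_n/\rho)\,e^\top(\psi-H\psi)\}\,dH.\tag{8}$$
Then $y=\kappa_0b_n$ and $D_{\rm KL}(H\|H')\sim\kappa_0b_n^2/(2\rho^2)$. The same inequality gives the bound $\kappa_0$. ∎

## C Proofs of the Upper Bounds

### C.1 Auxiliary Lemmas for Theorem 3.1

In this subsection an *oracle* returns i.i.d. elements $U$ of a separable complex Banach space. They satisfy $\|U\|\le\varepsilon$ and have unknown mean $\bar v$.

**Lemma C.1 (Unbiased evaluation).** *Let $f$ be a known holomorphic function near the ball $\{\|v\|\le6\varepsilon\}$, with scalar or vector values. Suppose $f(0)=0$, $|f|\le b$ on the ball, and $f(\bar v)$ is real. Then $f(\bar v)$ has an unbiased estimate that is bounded by $b$ and uses two oracle values on average.*

*Proof.* Draw $K$ with $\Pr(K=k)=2^{-k}$ for $k\ge1$, and independent uniform points $\omega_j$ on the unit circle. Return
$$\frac{2^K(K/6)^K}{K!}\ \mathrm{Re}\Big[\bar\omega_1\cdots\bar\omega_K\,f\Big(\frac6K\sum_{j=1}^K\omega_jU_j\Big)\Big].$$
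This is bounded by $(2e/6)^Kb\le b$. Write $f(v)=\sum_{k\ge1}f_k(v,\dots,v)$ with $f_k$ symmetric and multilinear. Averaging over the $\omega_j$ leaves $2^K\mathrm{Re}f_K(U_1,\dots,U_K)$, whose mean is $f(\bar v)$. ∎

The next lemma is the Poisson rejection method [3, 6], with a bound that may vary with the proposal.

**Lemma C.2 (Poisson rejection).** *Let $p$ be a known density. Suppose $f(t)$ has independent unbiased estimates whose absolute values are at most a known $M(t)$, with $\mathbb E_p[Me^M]<\infty$. Then one can draw exactly from the density proportional to $pe^f$, using on average at most $2\,\mathbb E_p[Me^M]\exp(\mathbb E_pM)$ estimates.*

*Proof.* Propose $t$ from the density proportional to $pe^M$, and draw $J\sim\mathrm{Poisson}(2M(t))$. Accept with probability $\prod_{i\le J}(M+\hat f_i)/(2M)$, where the $\hat f_i$ are estimates at $t$. Given $t$, the acceptance probability is $e^{f(t)-M(t)}$. Repeating until acceptance uses $2\mathbb E_p[Me^M]/\mathbb E_pe^f$ estimates on average. Jensen's inequality bounds the denominator from below. ∎

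**Lemma C.3 (Gaussian coordinates).** *There is $r>0$ such that, for every small $\sigma$, one can generate maps $\Phi_0,j,R$ without prompts and with negligible failure probability, with the following properties.*

*(a) The maps $j(z)$ and $R(z,v)$ are holomorphic and bounded by $C$ for $z\in\mathbb C^d$ and $v\in\mathbb B$ with $|z|,\|v\|<2r$. Also $R(z,0)=0$.*

*(b) If $|z|,\|v\|\le\sigma$, then $|j(z)|\le C\sigma$ and $|R(z,v)-Lv|\le C\sigma\|v\|$.*

*(c) Fix $P$ and $T\le c\sigma n$, and put $\bar v=(T/n)Pa$. Then $j(z)$ and $R(z,\bar v)$ are real for real $z$. Given the maps, let $Z$ have density proportional to $\exp\{-n|z|^2/2+j(z)\}$ on the real ball $|z|\le r$. Then $\Phi_0(Z+R(Z,\bar v))$ has the law of $\theta^*(\mu)$ in (2) given $(T,P)$, up to negligible error.*

*Proof.* Draw the $E_i$, write $\psi_{(i)}=\psi(x_i)$, and define
$$\Lambda(\eta)=\frac1n\sum_i\big(E_ie^{\eta^\top\psi_{(i)}}-\eta^\top\psi_{(i)}\big).$$
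If $\eta$ is drawn with density proportional to $e^{-n\Lambda}$, the weights $E_ie^{\eta^\top\psi_{(i)}}$ are again i.i.d. exponential. Indeed, this is a Gibbs update of $(\log E_i)_i$ along a fixed $d$-dimensional subspace, as in [19].

By (5) and Bernstein's inequality, outside a negligible event,
$$\Big\|\frac1n\sum_iE_ia(x_i)-A_0\Big\|\le\sigma,\qquad|\nabla\Lambda(0)|\le\sigma,\qquad\|\nabla^2\Lambda(0)-I\|\le\sigma.$$
Work on this event. The function $\Lambda$ is bounded on the complex unit ball, convex on $\mathbb R^d$, and strongly convex on a fixed real ball. Its minimizer therefore satisfies $\eta_*=O(\sigma)$. The law of $\eta$ puts exponentially small mass outside any fixed ball around $\eta_*$.

We now use the Morse change of variables. Put
$$B(u)=2\int_0^1(1-t)\nabla^2\Lambda(\eta_*+tu)\,dt=I+O(\sigma+|u|).$$
The map $u\mapsto z=B(u)^{1/2}u$ is holomorphic and bounded on a fixed ball, with derivative $I+O(\sigma)$ at zero. It therefore has a holomorphic inverse $u(z)$ on a fixed ball. With $\eta(z)=\eta_*+u(z)$, we have $\Lambda(\eta(z))=\Lambda(\eta_*)+z^\top z/2$. Thus $z$ has the density in (c), where $j=\log\det D\eta=O(\sigma+|z|)$.

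Finally, set
$$\Phi(z,v)=\vartheta\Big(\frac1n\sum_iE_ie^{\eta(z)^\top\psi_{(i)}}a(x_i)+v\Big),\qquad\Phi_0=\Phi(\cdot,0).$$
By (3), $D_z\Phi(0,0)=I+O(\sigma)$ and $D_v\Phi(0,0)=L+O(\sigma)$. Hence $R(z,v)=\Phi_0^{-1}(\Phi(z,v))-z$ is holomorphic and bounded on a fixed ball, and $D_vR(0,0)=L+O(\sigma)$. Cauchy's estimates give (b), and Lemma A.1 gives (c). The local inverses preserve real points by conjugation symmetry. ∎

**Lemma C.4 (Transport).** *Let $Z$ be as in Lemma C.3 and let $\varepsilon\le c\sigma$. Let $R_0,R_1$ be known maps that satisfy (a), with $v$ in the oracle's space, and are real at $(z,\bar v)$ for real $z$. Suppose $|R_1-R_0|\le u\|v\|$ for $|z|,\|v\|\le\sigma$, where $0<u\le C$. Then a draw of $Z+R_0(Z,\bar v)$ can be converted into a draw of $Z+R_1(Z,\bar v)$ with negligible error. For every input, the expected number of oracle values is at most*
$$C(\sqrt{un}\,\varepsilon+un\varepsilon^2).$$

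*Proof.* Set $h=\min\{\sqrt{u/n},\,1/(n\varepsilon)\}$ and $k=\lceil u\varepsilon/h\rceil\le Cn$. Define
$$\Psi_i(z,v)=z+R_0(z,v)+\tfrac ik(R_1-R_0)(z,v).$$
For $|z|\le r$ and $\|v\|\le7\varepsilon$, the Schwarz and Cauchy estimates give $|\Psi_i-z|+\|D_z\Psi_i-I\|\le C\varepsilon$. So $\Psi_i(\cdot,v)$ is injective. By the contraction principle it has an inverse $S_i(t,v)$ for $|t|<r/2$, holomorphic in $(t,v)$, with $|S_i-t|+\|D_tS_i-I\|\le C\varepsilon$.

*Accuracy.* Consider step 2 of Algorithm 1 at $v=\bar v$, first without the restriction to a ball. If $t_{i-1}\sim\Psi_{i-1}(Z)$, then $y_i\sim\Psi_i(Z)+h\xi$, and hence $t_i\sim\Psi_i(Z)$. The implemented chain aborts if $|t_0|>\sigma/2$ and restricts each later $t_i$ to $|t|\le\sigma/2$. The two chains can be coupled to agree unless the unrestricted one leaves this ball. That event has probability at most $(k+1)\Pr(|Z|>\sigma/4)$, which is negligible.

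*Drawing $y_i$.* Given $t=t_{i-1}$, the target is $\mathcal N(t+\Delta(\bar v),h^2I)$, where
$$\Delta(v)=k^{-1}(R_1-R_0)(S_{i-1}(t,v),v).$$
Lemma C.1 estimates $\Delta(\bar v)$ with bound $6u\varepsilon/k$. Apply Lemma C.2 with $p=\mathcal N(t,h^2I)$ and $f(y)=(y-t)^\top\Delta(\bar v)/h^2$. Under $p$, the bound $M$ is distributed as $6u\varepsilon|\xi|/(kh)\le6|\xi|$. The cost is therefore at most $Cu\varepsilon/(kh)$.

*Drawing $t_i$.* For real $|t|<r/2$, the density of $\Psi_i(Z,\bar v)$ is proportional to $\exp\{-n|t|^2/2+j(t)+W_i(t,\bar v)\}$, where
$$W_i(t,v)=\tfrac n2(t^\top t-S_i^\top S_i)+j(S_i)-j(t)+\log\det D_tS_i .$$
This function is holomorphic, vanishes at $v=0$, and is bounded by $Cn\varepsilon$. It is therefore $Cn\varepsilon$-Lipschitz in $t$ on $|t|\le\sigma/2$.

Let $p^\circ$ be the density proportional to $\exp\{-n|t|^2/2-|t-y_i|^2/(2h^2)\}$ on that ball, and let $t^\circ$ be its mode. Apply Lemmas C.1 and C.2 with
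$$p\propto p^\circ e^j,\qquad f(t)=W_i(t,\bar v)-W_i(t^\circ,\bar v),\qquad M(t)=Cn\varepsilon|t-t^\circ|.$$
Along each ray from $t^\circ$, the density $p^\circ$ equals $e^{-|t-t^\circ|^2/(2h^2)}$ times a nonincreasing function. So under $p^\circ$, the distance $|t-t^\circ|$ is stochastically smaller than $h|\xi|$. Since $p\le Cp^\circ$ and $n\varepsilon h\le1$, the cost is at most $Cn\varepsilon h$ for every $y_i$.

The total cost is at most $C(u\varepsilon/h+kn\varepsilon h)\le C(\sqrt{un}\,\varepsilon+un\varepsilon^2)$. ∎

### C.2 Proof of Theorem 3.1(ii)

Fix a small $\sigma$ and draw $T$. If $T>c\sigma n$, return an arbitrary point. This event is negligible when $\alpha/n$ is below a small constant.

Otherwise, condition on $(T,P)$ and generate the maps of Lemma C.3. For an urn value $x^*$, put $U=(T/n)a(x^*)$. This is an oracle with $\varepsilon=CT/n$ and $\bar v=(T/n)Pa$. Draw $Z$, apply Lemma C.4 with $R_0=0$, $R_1=R$ and $u=C$, and map the result by $\Phi_0$.

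The error is negligible uniformly in $(T,P)$, and hence uniformly in $H$. Since $\mathbb ET^2=\alpha^2+\alpha$, the cost is at most $C\,\mathbb E(T/\sqrt n+T^2/n)\le C(\rho+\rho^2)$. ∎

### C.3 Auxiliary Lemmas for Theorem 3.2

**Lemma C.5 (Reduction to a Gaussian draw).** *Let $\tilde\psi$ be a known function with $\sup_x|\tilde\psi-\psi|\le\sigma$. Condition on $P$ and on $T\le c\sigma n$, and put $\varrho=T/\sqrt n$. Suppose a subroutine samples $\mathcal N(\varrho P\tilde\psi,I)$ with error $\gamma\le\sigma$, using $N_0$ urn values on average. Then the conditional posterior can be sampled with error $C\gamma$ plus a negligible term, at expected cost at most*
$$(1+C\sigma)N_0+C(\sqrt\sigma\varrho+\sigma\varrho^2).$$

*Proof.* Use the oracle $U=(T/n)\big(a(x^*),(\psi-\tilde\psi)(x^*)/\sigma\big)$ in $\mathbb B\times\mathbb C^d$, with $\varepsilon=CT/n$. For $v=(v_1,v_2)$, put $R_0(v)=Lv_1-\sigma v_2$ and $R_1(z,v)=R(z,v_1)$. Then $R_0(\bar v)=(T/n)P\tilde\psi$, and Lemma C.4 applies with $u=C\sigma$. It remains to draw $Z+R_0(\bar v)$.

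Let $t$ be the subroutine's output divided by $\sqrt n$. Reject it if $|t|>\sigma/2$. Otherwise accept it with probability
$$e^{j(t)-C\sigma}\cdot e^{j(t-R_0(\bar v))-j(t)-C\varepsilon}.$$
The first factor is known. The second is realized by the Poisson coin in Lemma C.2, at cost $C\varepsilon\le C\sqrt\sigma\varrho$.

An attempt succeeds with probability at least $1-C\sigma$. With an exact subroutine, the accepted point has the law of $Z+R_0(\bar v)$ conditioned on an event whose complement is negligible. The subroutine's error changes the accepted law by at most $C\gamma$. ∎

**Lemma C.6 (Exact Gaussian draws).** *Let $Y_1,Y_2,\dots$ be i.i.d. in a known bounded set $\mathcal Y\subset\mathbb R^d$, with unknown mean $\bar y$. Put $\chi(t)=\max\{0,\sup_{y\in\mathcal Y}(-t^\top y)\}$. For every $\varrho>0$, one can sample $\mathcal N(\varrho\bar y,I)$ exactly from at most $\varrho\,\mathbb E\chi(\xi)+C_{\mathcal Y}\varrho^2$ values on average. For $\varrho\ge1$, the number of values has variance at most $C_{\mathcal Y}\varrho^2$.*

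*Proof.* First let $\varrho\le1$. With $\phi$ the standard normal density, define
$$f_k(t)=\phi(t)e^{-\varrho\chi(t)}\prod_{i=1}^k\{t^\top Y_i+\chi(t)\}\ge0 .$$
For all values of the $Y_i$ we have $\int f_k\le b_k$, where $b_0=1$, $b_1=\mathbb E\chi(\xi)$, and $b_k=\mathbb E(C_{\mathcal Y}|\xi|)^k$ for $k\ge2$.

An attempt draws $k$ with probability proportional to $\varrho^kb_k/k!$ and reads $k$ values. It succeeds with probability $\int f_k/b_k$, and then returns a draw from the normalized $f_k$. We repeat until success. The output has the required law because
$$\sum_k\frac{\varrho^k}{k!}\,\mathbb Ef_k(t)=\phi(t)e^{\varrho t^\top\bar y}.$$

The expected total cost is $e^{-\varrho^2|\bar y|^2/2}\sum_kk\varrho^kb_k/k!\le\varrho b_1+C_{\mathcal Y}\varrho^2$. The success probability is bounded below and $k$ has bounded second moment, so the total cost has bounded second moment.

For $\varrho>1$, let $l=\lceil\varrho^2\rceil$. Sum $l$ independent draws with parameter $\varrho/\sqrt l$ and divide by $\sqrt l$. ∎

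### C.4 Proof of Theorem 3.2(ii)

Take $\tilde\psi=\psi$ and $\mathcal Y=\psi(\mathcal X)$. Since $F_0\psi=0$, we have $\mathbb E\chi(\xi)=w$. Combine Lemmas C.5 and C.6 and average over $T$, returning an arbitrary point if $T>c\sigma n$. The error is negligible, hence $o(\delta_n)$. The cost is at most $(w+C\sqrt\sigma)\rho+o(\rho)$. It remains to choose $\sigma$ small. ∎

### C.5 Auxiliary Lemmas for Theorem 3.3

Consider labels $1,\dots,K$ with values $y_1,\dots,y_K\in\psi(\mathcal X)$. For a law $p$ on the labels, let $\bar y(p)$ and $W(p)$ be the mean and covariance of the value. Define $\kappa_\beta(p)$ as in Section 3.2, with these values in place of $\psi$.

**Lemma C.7 (Properties of $\kappa_\beta$).** *For $0<\beta\le\infty$, we have $\kappa_0\le\kappa_\beta\le\min\{C,\kappa_0+C\beta^{1/4}\}$. On a finite alphabet, $\kappa_\beta(p)$ is continuous in $p$.*

*Proof.* The perturbations (8) give $\kappa_\beta\ge\kappa_0$. The inequality $x\log(x/y)-x+y\ge(x-y)^2/(2\max(x,y))$ and Cauchy–Schwarz give
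$$\tfrac12|H'\psi-H\psi|^2\le D_{\rm KL}(H\|H')\{\kappa_0(H)+C\|H'-H\|_1\}.\tag{9}$$
This proves $\kappa_\beta\le C$. If $D_{\rm KL}\le\sqrt\beta$, then (9) and Pinsker's inequality bound the ratio in (1) by $\kappa_0+C\beta^{1/4}$. Otherwise the ratio is at most $\sqrt\beta$. Together with $\kappa_\beta\le C$, this gives the second upper bound.

On a finite alphabet, the supremum may be restricted to strictly positive $p'\ne p$. Each such ratio is continuous at $p$, so $\kappa_\beta$ is lower semicontinuous.

For upper semicontinuity, let $p_i\to p$ and take near-maximizers $p_i'\to p'$ along a subsequence. If $p'\neq p$, lower semicontinuity of the divergence bounds the upper limit of the ratios by $\kappa_\beta(p)$. If $p'=p$, (9) bounds it by $\kappa_0(p)\le\kappa_\beta(p)$. ∎

The next procedure lets the sampling error of an empirical mean supply part of the required Gaussian noise, a device also used in sample amplification [2]. Its stopping rule is of Chernoff's type [7]. Its correction step compares two procedures given the unordered sample, as in [22, 16].

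**Lemma C.8 (Gaussian draws at the sharp cost).** *Fix the alphabet, $0<\beta\le\infty$, $b>0$ and $0<\tau<1$. For all large $\varrho$, there is a procedure that reads i.i.d. labels with unknown law $p$ and samples $\mathcal N(\varrho\bar y(p),I)$ with error at most $C'e^{-\beta\varrho^2}$. Whenever $\min_kp_k\ge b$, it reads at most $(\kappa_\beta(p)+C\tau)\varrho^2$ labels on average. Constants $C'$ may depend on all the fixed parameters.*

*Proof.* Write $\hat p_m$ for the empirical law of the first $m$ labels.

*Step 1: a reference procedure.* Use Lemma C.6 to draw $Y\sim\mathcal N(\varrho\bar y(p),\frac\tau2I)$, and add independent $\mathcal N(0,(1-\frac\tau2)I)$ noise. This procedure is exact. Its cost $N_1$ has mean and variance at most $C'\varrho^2$. For a large constant $D$ and $m_*=\lceil D\varrho^2\rceil$, uniformly in $p$,
$$\Pr(N_1>m_*)\to0,\qquad\mathbb E(N_1-m_*)_+=o(\varrho^2).\tag{10}$$

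*Step 2: an early exit.* Draw $V$ uniformly on $[0,1]$. Let $m$ be the first positive multiple of $\lceil\tau\varrho^2\rceil$ such that
$$m/\varrho^2\ge(1+\tau)^2\kappa_\beta(\hat p_m)+\tau V.\tag{11}$$
By Lemma C.7, $m$ takes at most $C'$ values, and $m\le m_*$ if $D$ is large.

Draw $\zeta\sim\mathcal N(0,I-\varrho^2W(\hat p_m)/m)$. Since $\kappa_\beta\ge\kappa_0$, this covariance lies between $(1-(1+\tau)^{-2})I$ and $I$. Fix $0<s<1$ with $D(s+ds^2)\le\tau$. Exit with output $\varrho\bar y(\hat p_m)+\zeta$ if all of the following hold:

- every coordinate of $\hat p_m$ is at least $b/2$;
- $|\zeta|\le1/s$;
- an independent coin with success probability $1-s$ succeeds.

*Step 3: conditioning on the counts.* Condition on $\bar p=\hat p_{2m_*}$. The first $2m_*$ labels are then in uniformly random order, whatever $p$ is. Put $\Delta=\bar y(\hat p_m)-\bar y(\bar p)$, and call an exit *regular* if $|\Delta|^2/2\le\beta$.

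Let $q_1(t)$ be the conditional sub-density of the output at a regular exit. Let $q_2(t)$ be the conditional sub-density of the reference procedure's output on $\{N_1\le m_*\}$. Both are known functions of $(t,\bar p)$. We claim that for large $\varrho$, and all $t$ and $\bar p$,
$$q_1(t)\le q_2(t),\qquad\Pr(\text{irregular exit}\mid\bar p)\le C'e^{-\beta\varrho^2}.\tag{12}$$

An exit is possible only if $\min_k\bar p_k\ge1/C'$, so assume this. Compare the conditional law of the first $m_*$ labels with i.i.d. sampling from $\bar p$. The likelihood ratio is
$$\frac{\Pr\{\mathrm{Mult}(m_*,\bar p)=2m_*\bar p-m_*\hat p_{m_*}\}}{\Pr\{\mathrm{Mult}(2m_*,\bar p)=2m_*\bar p\}},\tag{13}$$
which is at most $C'$ by Stirling's formula. Write $z=t-\varrho\bar y(\bar p)$.

*Step 4: large $|z|$.* Under i.i.d. sampling from $\bar p$, for fixed $m$ and $0<\lambda<1$,
$$\mathbb E\exp\{\lambda mD_{\rm KL}(\hat p_m\|\bar p)\}\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^{K-1}.$$
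For $K=2$ this follows from the Chernoff bound $\Pr(mD_{\rm KL}>x)\le2e^{-x}$. The chain rule extends it to all $K$; see [1] for a sharper version.

Take $\lambda=1/(1+\tau)$, sum over the possible values of $m$, and use the bound on (13). By (11) and the definition of $\kappa_\beta(\hat p_m)$,
$$\mathbb E\big[\exp\{(1+\tau)\varrho^2\min(|\Delta|^2/2,\beta)\}\mid\bar p\big]\le C'.$$
Markov's inequality gives the second part of (12). Since $\zeta$ has a bounded density and $|\zeta|\le1/s$ at an exit, it also gives
$$q_1(t)\le C'\exp\{-(1+\tau)(|z|-1/s)_+^2/2\}.$$

By (10) and the bound on (13), the event $\{N_1\le m_*,\ |Y-\varrho\bar y(\bar p)|\le C'\}$ has conditional probability at least $1/2$. Therefore
$$q_2(t)\ge c\exp\{-(|z|+C')^2/(2-\tau)\}.$$
As $(1+\tau)(2-\tau)>2$, we obtain $q_1\le q_2$ whenever $|z|$ exceeds a constant.

*Step 5: bounded $|z|$.* By compactness, it suffices to consider sequences $\varrho\to\infty$ along which $z$ and $\bar p$ converge. Let $\Sigma$ be the limit of $\mathrm{diag}(\bar p)-\bar p\bar p^\top$. Let $\mathbf y$ be the matrix with columns $y_k$, and put $W=\mathbf y\Sigma\mathbf y^\top$. We show that
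$$q_2(t)\to q_\infty,\qquad\limsup q_1(t)\le(1-s)q_\infty,\tag{14}$$
where $q_\infty>0$ is the $\mathcal N(0,I-W/(2D))$ density at the limit of $z$.

First sample i.i.d. from $\bar p$. Let $(X,\Xi)$ be a subsequential weak limit of
$$\big((Y-\varrho\bar y(\bar p))\mathbf 1\{N_1\le m_*\},\ \sqrt{m_*}(\hat p_{m_*}-\bar p)\big).$$
For $v\in\mathbb R^K$, tilt $\bar p_k$ by $e^{v_k/\sqrt{m_*}}$ and renormalize. The log likelihood ratio of the first $m_*$ labels converges to $v^\top\Xi-v^\top\Sigma v/2$. The reference procedure is exact under the tilted law as well. Le Cam's third lemma and (10) therefore give
$$\mathbb E\exp\{i\omega^\top X+v^\top\Xi-v^\top\Sigma v/2\}=\exp\{i\omega^\top\mathbf y\Sigma v/\sqrt D-\tau|\omega|^2/4\}.$$
Thus $(X,\Xi)$ is Gaussian, and $X-\mathbf y\Xi/\sqrt D$ is independent of $\Xi$ with covariance $\frac\tau2I-W/D$.

By the local limit theorem, (13) converges to the density ratio of $\mathcal N(0,\Sigma/2)$ to $\mathcal N(0,\Sigma)$ at $\Xi$. Conditioning on the counts therefore halves the covariance of $\Xi$. The limit law of $X$ becomes $\mathcal N(0,\frac\tau2I-W/(2D))$. Convolving with the final Gaussian noise proves the first part of (14).

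For the second part, $\hat p_m-\bar p\to0$ in conditional probability at every possible stopping time. By continuity of $\kappa_\beta$, for almost every $V$ the rule (11) stops at a fixed multiple $l=l(V)$ with probability tending to one. At that time, the finite-population central limit theorem gives
$$\varrho\Delta\Rightarrow\mathcal N\big(0,\{(l\tau)^{-1}-(2D)^{-1}\}W\big),$$
while the covariance of $\zeta$ tends to $I-W/(l\tau)$. The two covariances sum to $I-W/(2D)$. Drop all exit conditions except the coin, and apply bounded convergence. This proves (14), and hence (12).

*Step 6: completing the procedure.* If there is no exit, read labels up to $2m_*$ and compute $\bar p$. Then proceed in one of two ways.

- With probability $\int(q_2-q_1)/(1-\int q_1)$, return a draw from the normalized $q_2-q_1$.
- Otherwise, simulate the reference procedure on a random ordering of these labels, conditioned on $N_1>m_*$. Keep its state after $m_*$ labels and finish the run with fresh labels.

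If irregular exits were also sent to this step, the output law given $\bar p$ would equal that of the reference procedure run on $m_*$ labels followed by fresh ones. That procedure is exact. So the error is at most the probability of an irregular exit, which (12) bounds.

The expected cost is at most
$$\mathbb Em+2m_*\Pr(\text{no exit})+\mathbb E(N_1-m_*)_+ .$$
Uniformly over $p$ with $\min_kp_k\ge b$, the law of large numbers and Lemma C.7 give
$$\mathbb Em/\varrho^2\le(1+\tau)^2\kappa_\beta(p)+2\tau+o(1),\qquad\Pr(\text{no exit})\le s+ds^2+o(1).$$
The choice of $s$ and (10) finish the proof. ∎

### C.6 Proof of Theorem 3.3(ii)

Fix a small $\sigma$. Put $\beta'=\sigma$ if $\beta=0$, and $\beta'=(1+\sigma)\beta$ otherwise. By (1) and Lemma C.7, $\kappa_{\beta'}(H)\le\kappa_\beta(H)+C\sigma^{1/4}$.

*Discretization.* Partition $\mathcal X$ into $K$ nonempty cells such that $\psi$ is within $\sigma/2$ of a value $y_k$ on cell $k$. Write $p_H$ for the vector of cell probabilities under $H$.

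Any label law $p'$ lifts to a measure $H'$ that has the same conditional laws within cells as $H$, with arbitrary choices on $H$-null cells. Then $D_{\rm KL}(H\|H')=D_{\rm KL}(p_H\|p')$, and Pinsker's inequality gives
$$|\bar y(p')-\bar y(p_H)|\le|H'\psi-H\psi|+\sigma\sqrt{2D_{\rm KL}(H\|H')}.$$
Hence $\kappa_{\beta'}(p_H)\le(\sqrt{\kappa_{\beta'}(H)}+\sigma)^2$.

Label each urn value by its cell, and replace the label by a uniform one with probability $Kb$. Given $P$, the labels are i.i.d. with law $p=(1-Kb)p_P+b\mathbf 1$. Let $\tilde\psi(x)$ be the expected label value given $x$, so that $\bar y(p)=P\tilde\psi$.

For small $b$ we have $|\tilde\psi-\psi|\le\sigma$. By uniform continuity, we may also arrange that $\kappa_{\beta'}(p)\le\kappa_{\beta'}(p_P)+\sigma$. Since $\mathbb E|p_P-p_H|^2\le1/(\alpha+1)$, uniformly in $H$,
$$\mathbb E\kappa_{\beta'}(p)\le\kappa_\beta(H)+C\sigma^{1/4}+o(1).\tag{15}$$

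*The sampler.* Draw $T$. If $|T/\alpha-1|\le\sigma/4$, apply Lemma C.5 to the subroutine of Lemma C.8 with parameters $\beta'$, $b$ and $\tau=\sigma$. Otherwise use the sampler of Section C.2 given $T$. Since $T/\alpha\to1$ in $L^2$, the second case contributes $o(\rho^2)$ to the cost.

The error is a negligible term plus at most $C_\sigma\exp\{-\beta'(1-\sigma/4)^2\rho^2\}$. The latter is zero if $\beta=\infty$. For finite $\beta$ it is $o(\delta_n)$, because $\beta'(1-\sigma/4)^2>\beta$. The sampler is therefore $\delta_n$-accurate for large $n$.

By Lemma C.5, (15) and the independence of $T$ and $P$, its cost is at most $\{\kappa_\beta(H)+C\sigma^{1/4}+o(1)\}\rho^2$, uniformly in $H$. Choosing $\sigma$ small completes the proof. ∎
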